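# Regret Bounds for Reinforcement Learning with Overlapping Policy Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in an unknown Markov decision process is given $m$ policies and must compete with the best of them along one trajectory. Azar, Lazaric and Brunskill proved a regret bound that grows as $\sqrt{mT}$. We replace $m$ by a combinatorial *rank* $d\le m$ of the policy set, which can be exponentially smaller. Let $H$ bound the bias span of the best policy. Without knowledge of $H$ we obtain regret $O\big((H+1)\sqrt{d\log(2m/d)\,T\log T}\big)$ at every horizon. With knowledge of $H$ we obtain $\widetilde O(\sqrt{HdT}+Hd^2)$, with no dependence on $m$. We also prove a lower bound of order $\sqrt{Hd^{1-o(1)}T}$ for *every* policy set with boundedly many actions. For such sets the rank therefore determines the long-horizon minimax regret, up to logarithms and a factor $d^{o(1)}$.

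## 1 Introduction

A learning agent often starts with candidate policies, taken from earlier tasks or supplied by advisors. These candidates may overlap heavily. Suppose a controller for a continuous system leaves a binary decision open at each of $u$ junctions. It defines $2^u$ policies, yet a transition observed under one of them is usually informative about many others.

The RLPA algorithm of Azar, Lazaric and Brunskill [1] evaluates each candidate separately. Their main theorem bounds its regret by
$$O\big((f(T)+1)\sqrt{mT\log(T/\delta)}+f(T)\,m\log T\big),$$
once a chosen increasing function $f$ has exceeded the bias span of the best policy. They leave open whether observations can be shared among policies, and note that naive sharing may destroy the convergence of the estimates. Tabular methods do share observations. They reach $\widetilde O(\sqrt{HSAT})$ in weakly communicating MDPs with $S$ states, $A$ actions and optimal bias span $H$ [2–4]. In the example above, the first bound is exponential in $u$ and the second is infinite.

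We contribute an algorithm, reinforcement learning with shared advice (RLSA), that shares observations under the same assumption as [1]. We prove three results.

- Theorem 1 replaces $m$ by $d\log_2(2m/d)$, needs no prior knowledge, and holds for all $T$. Up to a universal constant, it is never worse than the bound of [1].
- Theorem 2 removes $m$ altogether when a bound on the span is known.
- Theorem 3 shows, for each individual policy set with boundedly many actions, that the exponent of $d$ cannot be improved.

In the example, $d\le u+1$.

## 2 Preliminaries

An MDP has a state space $\mathcal S$, which may be infinite, an action space, a transition kernel, and random rewards in $[0,1]$. The agent observes states and rewards along a single trajectory, without resets. It is given a set $\Pi$ of $m$ distinct deterministic stationary policies. We write $\mu^\pi(s)$ for the average reward of $\pi$ from $s$, and adopt the assumption of [1].

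**Assumption 1.** Some $\pi^+\in\Pi$ is unichain, has average reward $\mu^+\ge\mu^\pi(s)$ for all $\pi\in\Pi$ and all $s$, and has a bias function $\lambda$ of finite span $H^+$.

The bias satisfies $\lambda(s)+\mu^+=\mathbb E[r+\lambda(s')]$ under $\pi^+$. Put $h=\sup\lambda-\lambda$, so that $0\le h\le H^+$. For every number $g$, a step of $\pi^+$ from $s$ then satisfies
$$\mathbb E[g-r+h(s')]=h(s)-(\mu^+-g).\tag{1}$$
The regret is $\Delta(T)=T\mu^+-\sum_{t\le T}r_t$. Given a *target* $g$, the *shortfall* of a collection of steps is the sum of $g-r_t$ over those steps.

For nonempty $G\subseteq\Pi$, define
$$G(s)=\{\pi(s):\pi\in G\},\qquad \mathrm{Dis}(G)=\{s:|G(s)|>1\},\qquad \kappa(G)=1+\sum_s(|G(s)|-1).$$

**Definition 1.** The *rank* $d$ of $\Pi$ is the minimum of $\sum_G\kappa(G)$ over all partitions of $\Pi$ into blocks $G$.

The partition into singletons shows that $d\le m$. We fix a minimizing partition. Each of its blocks has $\kappa(G)\le|G|$, since otherwise splitting it into singletons would be cheaper. We set
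$$D=d\log_2(2m/d),\qquad A=\max_s|\Pi(s)|.$$
Since $\log_2(2y)\le1.07y$ for $y\ge1$, we have $1\le D\le1.07m$.

We use Ville's inequality: a nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$. We also use two consequences of $e^y\le1+y+y^2$ for $|y|\le1$. For $\eta>0$,
$$e^{\eta z}(1+\eta v)\le1+\eta(z+v)+\eta^2(z^2+2v|z|)\qquad\text{if }|\eta z|\le1,\ v\ge0,\tag{2}$$
$$\eta^{-1}\log\mathbb Ee^{\eta R}\le\mathbb ER+\eta\,\mathrm{Var}R\qquad\text{if }|R-\mathbb ER|\le1/\eta.\tag{3}$$

## 3 Algorithm

Like RLPA, RLSA runs trials of doubling length, each divided into episodes. An episode (Algorithm 1) tries to earn a target $g$ per step. It deletes any policy whose own shortfall exceeds a budget $b$.

Policies are treated as passengers. At each step exactly $w$ of them ride with the agent. A policy that does not ride waits where it is until the agent returns. Each policy thus sees an unbroken trajectory of its own, which avoids the difficulty raised in [1].

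**Algorithm 1: Episode$(g,b)$**

1. For each block $G$ in turn, set $V=G$ and run passes until $V$ is empty.
2. A *pass* sets $w=\lceil|V|/(2\kappa(G))\rceil$, puts all of $V$ in a reserve, and sets $Z(\pi)=0$ for all $\pi\in V$. It then repeats the following, with $s$ the current state.
   - While no action is prescribed by at least $w$ policies located at $s$, move one policy from the reserve to $s$. If one is needed and the reserve is empty, end the pass.
   - Choose $w$ policies at $s$ that prescribe the same action. Take that action and observe $r$ and $s'$.
   - For each chosen $\pi$, add $g-r$ to $Z(\pi)$. Delete $\pi$ from $V$ if $Z(\pi)>b$, and otherwise move it to $s'$.
3. When all blocks are empty, the episode *fails*.

Algorithm 2 searches for the right target. It keeps a baseline $\bar g$ and a level $k$. Its parameters are budgets $b_i>0$ and costs $C_i\ge1$.

**Algorithm 2: RLSA**

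Set $\bar g=0$. For trials $i=0,1,2,\dots$:

1. Set $N=N_i=2^i$, $\sigma=C_i/N$ and $k=0$.
2. Repeat the following, stopping as soon as the trial has used $64N$ steps.
   - Set $g=\bar g+3\sigma2^k$. If $g>1$, count a failed episode of length zero. Otherwise run Episode$(g,b_i)$ until it fails or is *complete*, meaning that it has lasted $N/2^k$ steps.
   - If it is complete, increase $\bar g$ by $\sigma$ and $k$ by one.
   - If it fails with $k>0$, decrease $k$ by one.
   - If it fails with $k=0$, decrease $\bar g$ by $\sigma$.
3. Set $\bar g$ to the average reward of this trial.

An episode with $g\le0$ cannot fail, so $\bar g\ge-4\sigma$ throughout a trial. If $2^k>N$, then $g\ge6C_i-4\sigma>1$. Hence $N/2^k$ is a positive integer whenever Algorithm 1 is called.

## 4 Regret Analysis

Three lemmas prepare the main theorem. The first is deterministic and explains why the rank appears.

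**Lemma 1.** For $g\le1$, the shortfall of Episode$(g,b)$ never exceeds $2D(b+1)$.

*Proof.* Consider a pass on a block $G$ that starts with $|V|=v$, and put $k_s=|G(s)|$. We claim that whenever the riders leave a state $s$, at most $(k_s-1)(w-1)$ policies remain there.

All states start empty. By induction, $s$ holds at most $(k_s-1)(w-1)+w=k_s(w-1)+1$ policies after an arrival. A policy is added from the reserve only when $s$ holds at most $k_s(w-1)$, so the same bound holds just before departure. Removing $w$ riders proves the claim.

When the pass ends, the reserve is empty and the current state $s$ holds at most $k_s(w-1)$ policies. So at most $(w-1)\kappa(G)<v/2$ policies survive. If $v\le2\kappa(G)$, then $w=1$ and none survives. The block therefore has at most $\log_2(2|G|/\kappa(G))$ passes.

Each step is recorded by exactly $w$ counters, and no counter exceeds $b+1$. At any time, the shortfall of the pass is thus
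$$\frac1w\sum_\pi Z(\pi)\le\frac{v(b+1)}{w}\le2\kappa(G)(b+1).$$
Finally, $\sum_G\kappa(G)\log_2(2|G|/\kappa(G))\le D$ by Jensen's inequality. ∎

Next we show that the best policy survives. A *stitched run* of $\pi^+$ is a sequence of time steps with three properties. Each step is selected before its outcome is seen. Each uses the action of $\pi^+$. Each step after the first starts in the state where the previous one ended. The rides of $\pi^+$ within one pass form a stitched run.

**Lemma 2.** Let $b,\iota>0$ and $g\le\mu^+-(2H^++1)\iota/b$. Conditionally on the past, the shortfall of a stitched run of $\pi^+$ ever exceeds $b$ with probability at most $\frac32e^{-\iota}$.

*Proof.* The case $g\le0$ is trivial. Otherwise $\eta=\iota/b\le1/(2H^++1)$ and $|g-r|\le1$. By (1) and (2),
$$\mathbb E\big[e^{\eta(g-r)}(1+\eta h(s'))\big]\le1+\eta h(s)-\eta(\mu^+-g)+\eta^2(1+2H^+)\le1+\eta h(s).$$
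Let $Z$ be the current shortfall of the run and $y$ its current end state. Then $e^{\eta Z}(1+\eta h(y))$ is a nonnegative supermartingale. It starts at no more than $3/2$ and exceeds $e^\iota$ when $Z>b$. Apply Ville's inequality. ∎

The third lemma analyzes the search for the target.

**Lemma 3.** Suppose that for each trial $i$ there is $\xi_i\ge0$ such that:

(a) for all $n$, the first $n$ steps of every episode have shortfall at most $C_i+\xi_in$;

(b) no episode with $g\le\mu^+-\xi_i$ fails.

If step $T$ lies in trial $I$, then $\Delta(T)\le\sum_{i\le I}(284N_i\xi_i+522C_i)$.

*Proof.* Fix a trial, truncated at time $T$ if necessary, and drop its index. Put $\theta=\mu^+-\xi$. Number its episodes $1,\dots,J$. Let $n_j$ and $k_j$ be the length and level of episode $j$, and let $y_j$ be the value of $\theta-\bar g$ at its start.

By (b), failure of episode $j$ implies $y_j<3\sigma2^{k_j}$. The value $y$ increases only after a failure at level zero, and its new value is then below $4\sigma$. In particular, $y_J\le\max\{y_1,4\sigma\}$.

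Among the first $J-1$ episodes, suppose $F$ are complete, $F_0$ fail at level zero, and $F_1$ fail at higher levels. Then $F_1\le F$ and $y_J-y_1=\sigma(F_0-F)$. Hence $J\le1+3F+(y_J-y_1)/\sigma$.

By (a), episode $j$ contributes at most $n_j(y_j-3\sigma2^{k_j}+\xi)+C$ to $\sum_t(\theta-r_t)$. For a complete episode, $3\sigma2^{k_j}n_j=3C$. Summing gives
$$\sum_t(\theta-r_t)\le\sum_jn_jy_j+64N\xi+C+N(y_J-y_1).\tag{4}$$

Episodes with $y_j\le4\sigma$ contribute at most $256C$ to $\sum_jn_jy_j$. The others, if any, form an initial segment on which $y$ is nonincreasing and no failure occurs at level zero. Counting as above, this segment has at most $2y_1/\sigma$ episodes. We split it in two.

- Up to and including the first failure, the levels are $0,1,2,\dots$. These episodes last at most $2N$ steps in total and contribute at most $2Ny_1$.
- After the first failure, $y_j\le6\sigma2^{k_j}$, because every failure establishes this inequality and complete episodes preserve it. Each such episode contributes at most $6\sigma N$, for a total of at most $12Ny_1$.

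Also $N(y_J-y_1)\le4C+N\max\{-y_1,0\}$. So the right side of (4) is at most $14N|y_1|+64N\xi+261C$.

Let $\Delta_i$ be the regret incurred in trial $i$. For $i\ge1$, the initial baseline is $\mu^+-\Delta_{i-1}/(32N)$, so $|y_1|\le|\Delta_{i-1}|/(32N)+\xi$. Passing from $\theta$ to $\mu^+$ adds at most $64N\xi$. Therefore
$$\max\{\Delta_i,0\}\le\tfrac12|\Delta_{i-1}|+142N_i\xi_i+261C_i.$$
This also holds for $i=0$ with $\Delta_{-1}=0$, since $\Delta_0\le64$. Sum over $i$ and use $\max\{x,0\}-|x|/2=x/2$. ∎

### 4.1 Bound Without Prior Knowledge

**Theorem 1.** Let $\delta\in(0,1)$ and let $\widehat H\ge1$ be arbitrary. Run RLSA with
$$\iota_i=\log(192N_i^2/\delta),\qquad b_i=\sqrt{\widehat H\iota_iN_i/D},\qquad C_i=2D(b_i+1).$$
Under Assumption 1, from any initial state, with probability at least $1-\delta$, for all $T\ge2$,
$$\Delta(T)\le900\left(\sqrt{\widehat H}+\frac{H^++1}{\sqrt{\widehat H}}\right)\sqrt{d\log_2(2m/d)\;T\log(T/\delta)}.$$

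*Proof.* Put $\xi_i=(2H^++1)\iota_i/b_i$. Lemma 1 gives condition (a) of Lemma 3. An episode with $g\le1$ fails only if some pass deletes $\pi^+$, and at most $64N_i$ passes take a step in trial $i$. By Lemma 2, condition (b) is violated with probability at most $\sum_i96N_ie^{-\iota_i}=\delta$.

Let $L=\log(T/\delta)$. If $T\le900^2DL$, the claim follows from $\Delta(T)\le T$. Otherwise $T>64$, so $N_I\le T/32$ and $\iota_i\le2L$ for $i\le I$. It follows that $\sum_{i\le I}\sqrt{\iota_iN_i}\le0.854\sqrt{TL}$. Lemma 3 gives
$$\Delta(T)\le0.854\left(568\,\frac{H^++1}{\sqrt{\widehat H}}+1044\sqrt{\widehat H}\right)\sqrt{DTL}+1044D\log_2T.$$
The last term is at most $2\sqrt{DTL}$ because $T>900^2DL$. ∎

The bound of [1] applies only when $f(T)\ge H^+$, and is then at least of order $(H^++1)\sqrt{mT\log(T/\delta)}$. With $\widehat H=1$, Theorem 1 gives this expression with $D$ in place of $m$, at every horizon. With $\widehat H$ of order $H^++1$, the dependence on the span also falls to a square root. We have not optimized the constant, which is larger than that of [1].

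### 4.2 Bound Independent of the Number of Policies

For exponentially large sets, the factor $\log(m/d)$ can be comparable to $d$. We remove it by changing the episode routine. Suppose a number $H\ge\max\{1,H^+\}$ is known. In the trial with $N=2^i$, set
$$\iota=\log\frac{Kd^2N^3}{\delta},\qquad b=200H+\sqrt{\frac{HN}{d\iota}},\qquad\eta=\frac1{600b},\qquad C=Kd(b+Hd)\iota^2,$$
where $K$ is a sufficiently large absolute constant.

If $g\le0$, the new routine follows any policy and never fails. Otherwise it works on the blocks in turn, with fresh statistics each time, and fails once all are dropped.

Fix a block $G$ and write $\kappa=\kappa(G)$ and $U=\mathrm{Dis}(G)$. Then $|U|\le\kappa-1$, and there are at most $2\kappa$ pairs $x=(s,a)$ with $s\in U$ and $a\in G(s)$. Outside $U$, the agent takes the action common to $G$. Time is divided into pieces of two kinds.

- A *walk* starts outside $U$ and ends on entering $U$. The block is dropped if the shortfall of a walk exceeds $b/32$.
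- An *excursion* starts with a pair $x$. It ends after the first step $\tau\ge1$ at which the state is in $U$, its shortfall $c$ satisfies $|c|>b$, or $\tau=64N$. Its outcome is the final state $s'$ and the number $Y=c+c^2/(8b)$.

Note that $|c|\le\tau$ and $|Y|\le2|c|\le4b$.

Let $n_x$ be the number of finished excursions from $x$, rounded down to a power of two (zero if there are none). Let $\widehat{\mathbb E}_x$ average over the first $n_x$ of them. Extend functions on $U$ by zero, and define
$$\widehat Q\phi(x)=\widehat{\mathbb E}_x[Y+\phi(s')]-\frac{\iota}{\eta n_x},$$
with value $-\infty$ if $n_x=0$. The map $\phi\mapsto\min_a\widehat Q\phi(\cdot,a)$, clipped to $[0,2H]$, is monotone. By the Knaster–Tarski theorem it has a least fixed point, which lies below every function that the map does not increase.

The routine maintains this fixed point $\phi$ and drops the block if $\phi$ exceeds $H$ anywhere. Otherwise, at $s\in U$, it starts an excursion with a minimizing pair $x$. This pair satisfies $\widehat Q\phi(x)\le\phi(s)$.

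**Theorem 2.** Under Assumption 1, from any initial state, RLSA with this routine satisfies, with probability at least $1-\delta$, for all $T$,
$$\Delta(T)=O\big(\sqrt{HdT}\,L^{3/2}+Hd^2L^3\big),\qquad L=\log(2dT/\delta).$$

*Proof.* We verify the conditions of Lemma 3 with $\xi=96H\iota/b$. Both are trivial for $g\le0$. Otherwise, condition on the history when work on a block begins. By the strong Markov property, the excursions from each $x$ can be read from an i.i.d. sequence, whose expectation we denote by $\mathbb E_x$.

*Step 1: concentration.* Define $\phi^*$ in the same way as $\phi$, but from the operator
$$Q\phi(x)=\eta^{-1}\log\mathbb E_xe^{\eta(Y+\phi(s'))}.$$
It does not depend on the new data. Consider the following inequalities, for every pair $x$ and every sample size $1\le n\le64N$:
$$\widehat{\mathbb E}_x[Y+\phi^*(s')]\le Q\phi^*(x)+\frac{\iota}{\eta n},\tag{5}$$
$$(\mathbb E_x-\widehat{\mathbb E}_x)[Y+\phi^*(s')]\le\eta\,\mathrm{Var}_x(Y+\phi^*(s'))+\frac{\iota}{\eta n},\tag{6}$$
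$$(\widehat{\mathbb E}_x-\mathbb E_x)u(s')\le\frac{\mathrm{Var}_xu(s')}{32H}+\frac{18H\kappa\iota}{n}\qquad\text{for all }u:U\to[0,2H].\tag{7}$$
By Chernoff's bound, using (3) for (6), each of the first two fails with probability at most $e^{-\iota}$.

For (7), partition $\mathcal S$ into the points of $U$ and the complement of $U$. This gives at most $\kappa$ cells. By Bernstein's inequality, the probability $p$ of a cell and its empirical frequency $\hat p$ satisfy $|\hat p-p|\le\sqrt{2p\iota/n}+\iota/n$, except with probability $2e^{-\iota}$. Centering $u$ and applying Cauchy–Schwarz bounds the left side of (7) by $\sqrt{2\kappa\iota\,\mathrm{Var}_xu(s')/n}+2H\kappa\iota/n$. The AM–GM inequality then gives (7).

Thus (5)–(7) all hold except with probability $O(\kappa^2Ne^{-\iota})$. By (5), $\widehat Q\phi^*\le Q\phi^*$, so $\phi\le\phi^*$ at all times.

*Step 2: the best block survives.* Suppose $\pi^+\in G$ and $\gamma=\mu^+-g\ge\xi$. Follow an excursion from $x=(s,\pi^+(s))$, and let $c$ and $y$ be its running shortfall and state. By (1), while $|c|\le b$, the expected one-step change of
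$$c+h(y)+\frac{c^2+2c\,h(y)}{4b}$$
is at most
$$-\gamma+\frac{2|c|\gamma+1+2H}{4b}\le-\frac\gamma2+\frac Hb\le-\frac{3H}{2b}.$$
Optional stopping and $|c\,h(s')|\le H\tau$ yield
$$\mathbb E_x\big[c+c^2/(4b)+h(s')+H\tau/b\big]\le h(s).$$
Now $\eta Y^2\le c^2/(8b)$ and $2\eta H|Y|\le H\tau/b$. So (2) gives $\mathbb E_x[e^{\eta Y}(1+\eta h(s'))]\le1+\eta h(s)$.

The map defining $\phi^*$ therefore does not increase the restriction of $\eta^{-1}\log(1+\eta h)$ to $U$. Hence $\phi\le\phi^*\le H$. Each walk follows $\pi^+$, so by Lemma 2 with budget $b/32$ it drops the block with probability at most $\frac32e^{-\iota}$.

*Step 3: the drift of one excursion.* Now let $G$ and $g\in(0,1]$ be arbitrary. Consider an excursion from $x=(s,a)$ with $n_x\ge1$, and omit the subscript $x$ on expectations. Put
$$u=\phi^*-\phi,\qquad\rho=(\eta^{-1}+H\kappa)\iota/n_x.$$
Let $W$, $W_*$ and $W_u$ be the variances of $Y+\phi^*(s')$, $\phi^*(s')$ and $u(s')$. Then $W\le8\mathbb Ec^2+2W_*$. From $\widehat Q\phi(x)\le\phi(s)$, (6) and (7),
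$$\mathbb E[Y+\phi(s')]-\phi(s)\le\beta:=\eta W+\frac{W_u}{32H}+18\rho.$$
If $\phi^*(s)>0$, then $\phi^*(s)\le Q\phi^*(x)\le\mathbb E[Y+\phi^*(s')]+\eta W$ by (3). Consequently
$$\phi^*(s)-\mathbb E\phi^*(s')\le2\mathbb E|c|+\eta W,\qquad u(s)-\mathbb Eu(s')\le\beta+\eta W.$$
Both inequalities also hold if $\phi^*(s)=0$, because then $u(s)=0$.

Every function $v$ with values in $[0,2H]$ satisfies
$$\mathbb Ev(s')^2-v(s)^2\ge\mathrm{Var}\,v(s')-4H\max\{v(s)-\mathbb Ev(s'),0\}.$$
Apply this to $u$ and $\phi^*$ in the potential
$$\Phi=\phi-\frac{u^2}{8H}-9\eta(\phi^*)^2,$$
which satisfies $|\Phi|\le H$. We obtain
$$\begin{aligned}\mathbb E[Y+\Phi(s')]-\Phi(s)&\le\beta-\frac{W_u}{8H}+\frac{\beta+\eta W}{2}-9\eta W_*+36\eta H(2\mathbb E|c|+\eta W)\\&\le24\eta\,\mathbb Ec^2-3\eta W_*-\frac{W_u}{16H}+\frac Hb\mathbb E|c|+27\rho.\end{aligned}$$

Define
$$R=c+\frac{c^2}{16b}-\frac{H|c|}{b}+\Phi(s')-\Phi(s).$$
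Its first three terms sum to at most $2|c|$ in absolute value. Also, $\Phi$ is a $1$-Lipschitz function of $\phi^*$ minus a $\frac32$-Lipschitz function of $u$. Hence $\mathrm{Var}R\le12\mathbb Ec^2+3W_*+7W_u$. Since $36\eta\le1/(16b)$ and $7\eta\le1/(16H)$,
$$\mathbb ER+\eta\,\mathrm{Var}R\le27\rho.$$

*Step 4: summation.* We have $|R-\mathbb ER|\le9b\le1/\eta$. By (3), $\exp(\eta\sum(R-27\rho))$ is a supermartingale over these excursions, provided we stop it once the samples in use violate (5)–(7). Each value $n_x=2^j$ is used by at most $2^j$ excursions from $x$, so $\sum1/n_x=O(\kappa\iota)$. By Ville's inequality, except with a further probability $e^{-\iota}$, at all times
$$\sum R\le\iota/\eta+27\sum\rho=O\big(\kappa(b+H\kappa)\iota^2\big).$$

Consider the first $n$ steps spent on the block. Set aside the first excursion from each pair, the latest excursion, the walks that follow these, and the initial walk. Their total shortfall is $O(\kappa b)$. Every other excursion satisfies
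$$c=R+\frac{H|c|}{b}-\frac{c^2}{16b}+\Phi(s)-\Phi(s').$$
The $\Phi$ terms cancel between consecutive excursions, with two kinds of exception.

- The function $\phi$ changes, or a neighboring excursion was set aside. This happens $O(\kappa\iota)$ times and costs at most $2H$ each time.
- The excursion ends outside $U$. Then $|c|>b$, so $c^2/(16b)\ge2H+b/32+1$. This pays for the missed cancellation and for the following walk.

The shortfall on the block is therefore at most $Hn/b+O(\kappa(b+H\kappa)\iota^2)$. Summing over blocks gives condition (a) when $K$ is large. Step 2 gives condition (b).

A trial starts work on a block at most $64N$ times and contains at most $64N$ walks. Its exceptional events have total probability $O(d^2N^2e^{-\iota})$, which is at most $\delta/(2N)$ for large $K$. These probabilities sum to at most $\delta$. Finally,
$$N\xi+C=O\big(\sqrt{HdN}\,\iota^{3/2}+Hd^2\iota^2\big),$$
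and Lemma 3 completes the proof. ∎

### 4.3 Lower Bound for Every Policy Set

Our upper bounds hold on any state space. Accordingly, we allow the hard MDP to add finitely many states at which all policies take one common action. This changes none of $m$, $d$ and $A$. Put
$$\ell=\lceil\log_2d\rceil,\qquad\Psi=32\ell\cdot4^{\sqrt{\ell\log_2(8\ell)}}=d^{o(1)}.$$

**Theorem 3.** Let $\Pi$ be any policy set with $m\ge2$, let $H\ge4$, and let $T\ge Hd+d^3$. For every algorithm there is an MDP satisfying Assumption 1, with $H^+\le H$, on which
$$\mathbb E\Delta(T)\ge\frac1{320}\sqrt{\frac{HdT}{(A-1)\Psi}}.$$
If $\Pi$ is a product set, $\Pi=\prod_s\Pi(s)$, the factor $(A-1)\Psi$ can be omitted.

The main task is to route many policies to different destinations. This is difficult because an MDP does not remember how a state was reached.

A *sorter* for $G\subseteq\Pi$ consists of:

- a set $J\subseteq G$, whose elements also serve as *exits*;
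- a finite set $E$ of *links*, comprising a start symbol $\star$ and pairs $(s,a)$ with $s\in\mathrm{Dis}(G)$;
- a map $\nu:E\to\mathrm{Dis}(G)\cup J$.

We require that for each $\pi\in J$, the route that starts at $\nu(\star)$ and moves from $s$ to $\nu(s,\pi(s))$ is well defined and ends at exit $\pi$. Call $G$ *$(n,B)$-sortable* if it has a sorter with $|J|=n$ and $|E|\le Bn$. Every nonempty set is $(1,1)$-sortable.

**Lemma 4.** Let $n=2^q$ with $q\ge1$, and let $B\ge1$. Suppose $G$ is not $(n,3B)$-sortable. Then $G$ has a partition whose parts form families $\mathcal R_1,\dots,\mathcal R_q$ such that:

1. $|\mathcal R_i|\le2^{q+1-i}$;
2. no part in $\mathcal R_i$ is $(2^i,B)$-sortable;
3. every part $P$ satisfies $1+|\mathrm{Dis}(P)|\le3Bnq$.

*Proof.* We work in stages $i=0,\dots,q$. Stage $i$ starts with a family $\mathcal P_i$ of disjoint parts and a set $U_i$ containing all their disagreement states. Outside $U_i$, each part acts as a single policy. Initially the parts are the singletons and $U_0=\emptyset$.

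Move to $\mathcal R_i$ the parts that are not $(2^i,B)$-sortable. There are none when $i=0$. For each remaining part $P$, fix a witnessing sorter $(J_P,E_P,\nu_P)$.

For each link $x$ we grow a decision tree, initially empty. Its inner nodes are states outside $U_i$, its edges are actions, and its leaves are parts. Process the parts one at a time. To process $P$, follow its actions down the tree of each $x\in E_P$.

- If the tree is empty or the required edge is missing, add a leaf $P$ there.
- If a leaf $P'$ is reached, pick a state outside $U_i$, never picked before, at which $P$ and $P'$ differ. Replace the leaf by this state, with leaves $P$ and $P'$ below it.
- If no such state exists, *reject* $P$ and assign it to $P'$. Undo its changes to the trees, but keep its picked states marked as picked.

A part that is not rejected is *accepted*. Note that $P'$ above is always an accepted part.

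Suppose that at some moment $n/2^i$ parts have been accepted. Send each link $x$ to the root of its tree, use the tree edges as further links, and replace leaf $P$ in that tree by $\nu_P(x)$. The tree states are distinct and lie outside $U_i$, so no link is defined twice. Each policy in $J_P$ follows its old route, with a detour through a tree at every link. This is a sorter for $G$ with $n$ exits. Each insertion added at most two tree edges, so it has at most $3Bn$ links, a contradiction. Thus fewer than $n/2^i$ parts are accepted.

Form $\mathcal P_{i+1}$ by merging each accepted part with the parts assigned to it. Form $U_{i+1}$ by adding all picked states to $U_i$. By the rejection rule, each merged part agrees outside $U_{i+1}$. We have $|\mathcal P_{i+1}|<n/2^i$, so $\mathcal P_{q+1}$ is empty. This gives the partition and properties 1 and 2.

In stage zero each part has a single link, so only accepted parts pick a state. Hence fewer than $n$ states are picked. Each later stage picks at most $|\mathcal P_i|B2^i\le2Bn$ states. Property 3 follows. ∎

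**Lemma 5.** If $m\ge2$, then $\Pi$ has a sorter with $n$ exits and routes of at most $d$ steps, where $2\le n\le d$ and $n\ge d/((A-1)\Psi)$. For a product set one can take $n=d$.

*Proof.* Let $d_0(G)$ be the minimum of $\sum_P(1+|\mathrm{Dis}(P)|)$ over partitions of $G$. Then $d_0(\Pi)\le d\le(A-1)d_0(\Pi)$.

Fix an integer $p\ge1$. We show by induction on $k$ that, for $0\le q\le\min\{kp,\ell\}$ and nonempty $G$,
$$G\text{ is not }(2^q,3^k)\text{-sortable}\quad\Longrightarrow\quad d_0(G)\le2^{q+p}(8\ell)^k.\tag{8}$$
This is vacuous for $q=0$, and hence for $k=0$. Otherwise apply Lemma 4 with $B=3^{k-1}$.

The induction hypothesis applies to the parts in $\mathcal R_i$ with $i\le q-p$. Together they cost at most $2\ell\,2^{q+p}(8\ell)^{k-1}$. There are at most $2^{p+1}$ other parts, and each costs at most $3^k2^q\ell$ by property 3. Adding the two contributions proves (8).

Take $p=\lceil\sqrt{\ell\log_2(8\ell)}\rceil$ and $k=\lceil\sqrt{\ell/\log_2(8\ell)}\rceil$. Then $kp\ge\ell$ and $3^k\le2^p(8\ell)^k\le\Psi/2$.

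If $d_0(\Pi)\le\Psi$, use one disagreement state to sort two policies. Otherwise let $q\ge1$ be the largest integer with $2^q\Psi/2<d_0(\Pi)$. Then $q\le\ell$ and $2^q\ge d_0(\Pi)/\Psi$. By (8), $\Pi$ has a sorter with $2^q$ exits and at most $3^k2^q\le d$ links. No route repeats a link, so each has at most $d$ steps.

For a product set, visit the disagreement states in order. At each one let a single action continue and every other action exit. At the last state let all actions exit. This gives $\kappa(\Pi)\ge d$ exits, of which we keep the first $d$. ∎

*Proof of Theorem 3.* Take the sorter of Lemma 5 and number its exits $1,\dots,n$. The agent starts at the *root* $\nu(\star)$. Put
$$\alpha=\frac4H,\qquad\beta=\min\Big\{\alpha,\frac1{4d}\Big\},\qquad\varepsilon=\frac1{40}\sqrt{\frac{nH}{T}}\le\frac1{40}.$$
For each exit $i$, add a *cell* consisting of two states $(i,z)$, $z\in\{0,1\}$, with reward $z$. The original states have reward $1/2$. At every step the process jumps to the root with probability $\beta$. Otherwise it moves as follows.

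- From an original state it follows $\nu$. Pairs that are not links lead to the root. Reaching exit $i$ means entering $(i,z)$ with a fresh $z\sim\mathrm{Bernoulli}(p_i)$.
- From cell $i$ it stays in the cell, whatever the action, and redraws $z$ from the same law with probability $\alpha$.

In the MDP $M_0$, all $p_i$ equal $1/2$. The MDP $M_j$ differs only in that $p_j=1/2+\varepsilon$.

Every policy is unichain because of the jumps, so a best policy in $\Pi$ satisfies Assumption 1 once its span is bounded. In $M_j$, let $v^\pi$ be the $(1-\beta)$-discounted value of the reward $r-1/2$ in the process without jumps. Its Bellman equation shows that $v^\pi$ is a bias function of $\pi$ and that $\mu^\pi=1/2+\beta v^\pi(\text{root})$. In the cells,
$$v^\pi(i,z)=\frac{p_i-1/2}{\beta}+\frac{z-p_i}{1-(1-\beta)(1-\alpha)}.$$
At an original state, $v^\pi$ equals $(1-\beta)^t\varepsilon/\beta$ if $\pi$ leads to cell $j$ in $t$ steps, and is zero if it never leads there. The span is thus at most $\varepsilon/\beta+2/\alpha\le H$, where we used $T\ge Hd+d^3$. Since routes have at most $d$ steps, $\mu^+\ge1/2+3\varepsilon/4$.

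Let $T_j$ be the time spent in cell $j$. Leaving a cell is independent of its bit, so the expected total reward in $M_j$ is $T/2+\varepsilon\mathbb E_jT_j$. Hence
$$\mathbb E_j\Delta(T)\ge\varepsilon(3T/4-\mathbb E_jT_j).$$

Choose $j$ with $\mathbb E_0T_j\le T/n$. The number of entries into a cell exceeds the number of departures by at most one. So in $M_0$, the expected number of bits drawn in cell $j$ is at most $1+(\alpha+\beta)T/n\le3\alpha T/n$.

Each such draw has relative entropy at most $4\varepsilon^2$ between $M_0$ and $M_j$. By the chain rule and data processing, the two trajectory laws have relative entropy at most $12\varepsilon^2\alpha T/n=0.03$. Pinsker's inequality bounds their total variation distance by $1/8$. Therefore $\mathbb E_jT_j\le5T/8$, and
$$\mathbb E_j\Delta(T)\ge\varepsilon T/8=\sqrt{nHT}/320.\qquad∎$$

Taking $\delta=1/T$ in Theorem 2 now gives the following.

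**Corollary 1.** Let $m\ge2$, $H\ge4$ and $T\ge Hd^3$. Consider all MDPs, with added states allowed, that satisfy Assumption 1 with $H^+\le H$. The minimax expected regret for $\Pi$ over these MDPs is
$$\Omega\Big(\sqrt{Hd^{1-o(1)}T/A}\Big)\qquad\text{and}\qquad O\big(\sqrt{HdT}\log^3T\big).$$

## 5 Computational Complexity

Given the partition, Algorithm 1 needs $O(m)$ memory and $O(m)$ policy evaluations per step, whatever the size of the state space. We do not analyze the running time of the routine in Section 4.2.

When $\mathrm{Dis}(\Pi)$ is finite, $\kappa$ is a coverage function minus a constant, and so is submodular on intersecting sets. The rank is its Dilworth truncation. A minimizing partition can therefore be found in time polynomial in $m$ and $|\mathrm{Dis}(\Pi)|$ [5]. Exact minimization is optional: both upper bounds hold for any partition with $\kappa(G)\le|G|$ in every block, with its cost in place of $d$.

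## 6 Examples

*Controllers with open decisions.* Take $q$ controllers on an arbitrary state space. Suppose each leaves a choice among at most $A$ actions open at $u$ states. Then $m$ can be as large as $qA^u$, whereas $d\le q(1+u(A-1))$. Theorem 2 has leading term $\widetilde O(\sqrt{HquAT})$.

*Finite MDPs.* With $S$ states, every policy set has $d\le1+S(A-1)$. Theorem 2 has leading term at most $\widetilde O(\sqrt{H\min\{m,SA\}T})$. This recovers the tabular minimax rate while requiring a bounded span only for the best policy in $\Pi$.

*Unrelated policies.* If every two policies differ at infinitely many states, then $d=m$. For bounded $A$, Theorem 3 shows that no method of sharing can improve the exponent of $m$ in the worst case.

## 7 Related Work

The closest work is [1], from which we take the problem, the doubling trials, and the idea of discarding policies whose rewards fail a test. Mazumdar et al. [6] also treat expert policies as separate arms, assuming irreducible and aperiodic chains. Hira et al. [7] study Markovian bandits with hidden states, and obtain $O(\sqrt{T\log T})$ regret given a span bound for all arms. Giving each candidate a common loss budget is in the spirit of regret balancing [8]. These guarantees do not exploit overlap between policies.

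Stitching stored transitions into trajectories was used for offline evaluation by Fonteneau et al. [9] and Mandel et al. [10]. What we add is the rule that exactly $w$ policies ride at every step, which turns the agent's shortfall into a fixed multiple of theirs. Work on mediator feedback [11, 12] also exploits similarity between policies, in problems where each round draws a fresh outcome.

For episodic problems, Mou et al. [13] use a policy eluder dimension, with a simulator or deterministic dynamics. Jia et al. [14] introduce the spanning capacity, which characterizes learning with a generative model, and a sunflower condition that helps online. Our sorters are a stationary analogue of the deterministic MDPs that define their capacity, and our blocks with exceptional states resemble their sunflowers. Their results concern PAC learning with resets.

The proof of Theorem 2 builds on the total-variance method [15] and on the analysis of Zamir, Zurek and Chen [4]. The latter solve a clipped optimistic fixed-point equation and obtain $\widetilde O(\sqrt{HSAT}+HS^2A)$ in finite weakly communicating MDPs. In that special case their lower-order term is better than ours. The last part of the proof of Theorem 3 adapts the two-state construction and change of measure of Jaksch et al. [16].

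## 8 Future Work and Conclusion

Several gaps remain. The lower bound loses a factor $d^{o(1)}$, and for large action sets a further $\sqrt A$. Theorem 2 needs a known span bound and has an additive term of order $Hd^2$. We have not treated gap-dependent bounds or run experiments. The rank also measures only exact agreement, and a version for policies that disagree rarely would be useful.

We have shown that observations can be shared among advised policies along a single trajectory, with no assumption beyond that of [1]. The regret is then governed by the rank of the policy set. For bounded action sets and long horizons, this dependence is nearly optimal for every policy set.
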